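# ON SMOOTH AND DENSELY NON-SMOOTH TUKEY DEPTH CONTOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a centrally symmetrical distribution has smooth Tukey depth contours. In every dimension $d\ge2$ we construct a positive, infinitely differentiable, strictly quasi-concave density with concentric ellipsoidal contours such that every depth contour of level in $(0,1/2)$ has a dense set of non-smooth points. Such depth contours are typical, in the sense of Baire category in $L^1$, among even quasi-concave densities. For bivariate densities that are non-increasing functions of a norm we give a necessary and sufficient condition for smoothness. It holds whenever the norm is strictly convex or the function is strictly decreasing. The positive result fails in every dimension $d\ge3$. Without monotonicity it fails for every planar norm not induced by an inner product.

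*Key Words and Phrases:* depth contours, floating body, norm symmetry, quasi-concavity, smoothness, Tukey depth.

## 1. INTRODUCTION

The depth of Tukey (1975) extends quantiles to multivariate distributions, and several of its properties depend on the smoothness of its contours. Kong and Zuo (2010) proved that smooth depth contours characterize a contiguous distribution, whereas in general the depth does not determine the distribution (Nagy, 2021). Smoothness at a point also amounts to uniqueness of the optimal halfspace there, which governs the asymptotic normality of the sample depth (Massé, 2004). For a centrally symmetrical distribution $P$ with a density, the condition of interest is

**(S)** for every $p\in(0,1/2)$, the depth $p$-contour of $P$ is smooth at each of its points.

Gijbels and Nagy (2016) showed that (S) can fail for regular bivariate densities. Their Proposition 3 concerns $L^\gamma$ symmetrical densities, $\gamma\ne2$, with a non-monotone radial function. Their Proposition 4 gives a symmetrical quasi-concave density whose plateau and flat contour pieces cause the failure. Their Proposition 5 gives a strictly quasi-concave density which is not centrally symmetrical. In these examples the non-smooth points are found on axes of symmetry, and none combines central symmetry with strict quasi-concavity.

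Positive results come mostly from the theory of floating bodies, surveyed by Nagy, Schütt and Werner (2019). For the uniform distribution on a symmetrical convex body, Meyer and Reisner (1991) proved that every hyperplane cutting off mass $p<1/2$ supports the depth $p$-region. They also proved that the contours are smooth if the body is smooth and strictly convex. Bobkov (2010) extended the first statement to symmetrical $\kappa$-concave measures with $\kappa>-1$, all of which have a finite mean. Condition (S) also holds for $\alpha$-symmetric distributions with $1<\alpha\le2$, whose depth is explicit (Massé and Theodorescu, 1994). Brunel (2019) asked the related question of which distributions have sublinear directional quantiles.

We strengthen the three propositions of Gijbels and Nagy, and obtain a new class of distributions satisfying (S).

- For every $d\ge2$ there is an even, positive, $C^\infty$, strictly quasi-concave density whose depth contours of *all* levels in $(0,1/2)$ have a *dense* set of non-smooth points. This property of the contours is $L^1$-generic among even quasi-concave densities (Theorem 1).
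- For bivariate densities $\rho(\|x\|)$, with an arbitrary norm and an arbitrary non-increasing $\rho$, we determine exactly when (S) holds. The directional quantiles of levels in $(0,1/2)$ are always sublinear. No continuity, concavity or moment assumption is made (Theorem 2).
- A norm on $\mathbb R^2$ yields (S) for all positive radial functions, monotone or not, if and only if it comes from an inner product (Theorem 3).
- For every $d\ge3$, (S) fails for some real analytic density that is a strictly decreasing function of a strictly convex norm (Theorem 4).

Section 2 collects criteria for smoothness. Section 3 deals with general symmetrical quasi-concave distributions, and Section 4 with norm symmetrical ones. Section 5 closes the paper with some remarks.

## 2. DEPTH CONTOURS AND DIRECTIONAL QUANTILES

Let $d\ge2$, and let $X\sim P$ have density $f$ on $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm and $\mathbb S^{d-1}$ for its unit sphere. The density is quasi-concave if $f(z)\ge\min\{f(x),f(y)\}$ whenever $z$ lies strictly between distinct points $x$ and $y$. It is strictly quasi-concave if this inequality is always strict. For $\varphi\in\mathbb S^{d-1}$ put $H(x,\varphi)=\{y:\langle y-x,\varphi\rangle\ge0\}$. The Tukey depth and its $p$-region are
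$$D(x)=\min_{\varphi\in\mathbb S^{d-1}}P(H(x,\varphi)),\qquad D_p=\{x:D(x)\ge p\}.$$
A minimizing direction, or halfspace, is called *optimal* at $x$. The $p$-contour $\partial D_p$ is *smooth* at $x$ if $D_p$ has exactly one outer unit normal at $x$. For a convex body this is equivalent to differentiability of the boundary at $x$.

Call $f$ *admissible* if it is even and is either quasi-concave or everywhere positive. Then $\{f>0\}$ is a convex neighbourhood of the origin. For $u\ne0$, the function $t\mapsto P(\langle u,X\rangle\ge t)$ is therefore continuous, equals $1/2$ at zero, and decreases strictly on $[0,\infty)$ as long as it is positive. For $p\in(0,1/2)$ there is thus a unique *directional quantile* $q_p(u)>0$ with
$$P(\langle u,X\rangle\ge q_p(u))=p.$$
The function $q_p$ is even and positively homogeneous, and
$$D_p=\{x:\langle x,u\rangle\le q_p(u)\text{ for all }u\in\mathbb S^{d-1}\}.\tag{1}$$
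Let $h_p(u)=\max_{x\in D_p}\langle x,u\rangle$ be the support function of $D_p$, so that $h_p\le q_p$.

The following facts are essentially known. Part (ii) is a case of Gijbels and Nagy (2016, Proposition 1), and for (iii) compare Brunel (2019). We include the short proofs.

**Proposition 1.** *Let $f$ be admissible and $p\in(0,1/2)$.*

(i) *$D_p$ is a convex body with the origin in its interior and with boundary $\{D=p\}$. The numbers $q_p(u)$ and $h_p(u)$, and the Minkowski functional of $D_p$ at $u$, are jointly continuous in $(f,p,u)$, $u\neq0$. Here densities carry the $L^1$ metric.*

(ii) *A direction $\varphi$ is optimal at $x\in\partial D_p$ if and only if $\langle x,\varphi\rangle=q_p(\varphi)$. The contour is smooth at $x$ if and only if the optimal direction is unique.*

(iii) *If $h_p(u)<q_p(u)$, the $p$-contour is non-smooth at every point where $u$ is an outer normal.*

*Proof.* (i) The probability $P(\langle u,X\rangle\ge t)$ is jointly continuous in $(f,u,t)$, and strictly decreasing in $t$ near $q_p(u)$. Hence $q_p(u)$ is jointly continuous. By (1), the Minkowski functional of $D_p$ is $x\mapsto\max_{u\in\mathbb S^{d-1}}\langle x,u\rangle/q_p(u)$, and it equals one exactly when $D(x)=p$. All the claims follow.

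(ii) The first claim follows from the definition of $q_p$. Together with (1), it shows that optimal directions are outer normals, so two of them exclude smoothness. Suppose that $\varphi$ is the only optimal direction, and let $\langle w,\varphi\rangle<0$. For $u$ near $\varphi$ we have $\langle w,u\rangle<0$. For the remaining $u\in\mathbb S^{d-1}$, the difference $q_p(u)-\langle x,u\rangle$ is bounded away from zero. Thus $x+\varepsilon w\in D_p$ for small $\varepsilon>0$. As this holds for every such $w$, the only outer unit normal at $x$ is $\varphi$.

(iii) At such a point $u/|u|$ is not optimal, so any optimal direction is a second outer unit normal. $\square$

We shall use (iii) in the following form. Put $T(u)=P(\langle u,X\rangle\ge1)$, and suppose that for some non-zero vectors
$$T(u)>\max\{T(u'),T(u'')\},\qquad u\in[u',u''].\tag{2}$$
For every $p$ strictly between the two sides of (2) we have $q_p(u)>1>\max\{q_p(u'),q_p(u'')\}$. So $q_p$ is not convex, and the convexity of $h_p$ gives $h_p(u)<1<q_p(u)$. For an admissible density, (2) therefore yields non-smooth contours on a whole interval of levels.

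## 3. SYMMETRICAL QUASI-CONCAVE DISTRIBUTIONS

Let $\mathcal Q\subset L^1(\mathbb R^d)$ consist of the probability densities that have an even quasi-concave version with values in $[0,\infty]$. A pointwise lower limit of even quasi-concave functions is even and quasi-concave. Since $L^1$ convergence implies almost everywhere convergence of a subsequence, $\mathcal Q$ is closed, hence complete. We look for densities in $\mathcal Q$ with the property

**(N)** for every $p\in(0,1/2)$, the non-smooth points are dense in the depth $p$-contour.

For $n\ge5$ and $v\in\mathbb S^{d-1}$, put $I_n=[1/n,\,1/2-1/n]$ and
$$\mathcal U(v,n)=\{f\in\mathcal Q: h_p(v)<q_p(v)\text{ for all }p\in I_n\},$$
$$\mathcal V(n)=\{f\in\mathcal Q:\text{no }\partial D_p\text{ with }p\in I_n\text{ contains a segment of length }1/n\}.$$
Both sets are open in $\mathcal Q$, by Proposition 1(i) and compactness. Enumerate as $(v_k,n_k)$, $k\geq1$, all pairs with $v$ in a fixed countable dense subset of $\mathbb S^{d-1}$ and $n\ge5$. Set
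$$\mathcal O_k=\mathcal U(v_k,n_k)\cap\mathcal V(n_k).$$

Every $f\in\bigcap_k\mathcal O_k$ satisfies (N). Indeed, each $D_p$ is then strictly convex. The map sending $v$ to the unique point of $\partial D_p$ with outer normal $v$ is therefore continuous and onto. By Proposition 1(iii), it sends each $v_k$ to a non-smooth point.

We first treat $\mathcal V(n)$. The argument is Dupin's classical centroid argument; see Nagy, Schütt and Werner (2019).

**Lemma 1.** *Every continuous, compactly supported $f\in\mathcal Q$ belongs to all the sets $\mathcal V(n)$.*

*Proof.* Suppose that $\partial D_p$ contains a non-degenerate segment, and let $\varphi$ be optimal at its midpoint. By (1), the segment lies in the hyperplane $\Pi=\{y:\langle y,\varphi\rangle=q_p(\varphi)\}$. Hence $\varphi$ is optimal at each point $x$ of the segment. For every $w\perp\varphi$ this gives
$$0=\frac{d}{d\alpha}\Big|_{\alpha=0}P(\langle\varphi+\alpha w,X-x\rangle\ge0)=\int_\Pi\langle w,y-x\rangle f(y)\,dy.$$
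The density is positive at the origin and at some point beyond $\Pi$, so $\int_\Pi f>0$. Every point of the segment is thus the centroid of $f$ on $\Pi$, which is impossible. $\square$

To reach $\mathcal U(v,n)$ we add a little mass on a very flat ellipsoid whose short axis is close to $v$, but different from it. Fix a $C^\infty$ function $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[1,\infty)$, and decreases strictly on $[0,1]$. Let $E=\{a\le1\}$ and $F=\{b\le1\}$ be centred ellipsoids, given by positive definite quadratic forms $a$ and $b$, with $E\subset\operatorname{int}F$. Define
$$g_{E,F}(x)=\chi\Big(\frac{a(x)-1}{a(x)-b(x)}\Big),\qquad g_{E,F}(0)=1.$$
This $C^\infty$ function equals $1$ exactly on $E$ and vanishes exactly outside $\operatorname{int}F$. For $s\in(0,1)$,
$$\{g_{E,F}\ge\chi(s)\}=\{(1-s)a+sb\le1\},\tag{3}$$
and $g_{E,F}=\chi(s)$ exactly on the boundary of this ellipsoid. After normalization, $g_{E,F}$ is therefore a mixture of uniform densities on centred ellipsoids lying between $E$ and $F$.

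**Lemma 2.** *Let $f\in\mathcal Q$ be continuous and vanish outside a centred ellipsoid $E$. Let $k\ge1$ and $\delta>0$. There are a centred ellipsoid $F\supset2E$ and $c_1,c_2>0$ such that $g=c_1g_{E,F}+c_2g_{F,2F}$ satisfies $\int g<\delta$ and*
$$\tilde f=\frac{f+g}{1+\int g}\in\mathcal O_k.$$

*Proof.* Write $(v,n)=(v_k,n_k)$. For any choice of $F,c_1,c_2$, each upper level set of $f+g$ is an upper level set of $f$ or of $g$, hence convex. So $\tilde f\in\mathcal V(n)$ by Lemma 1. It remains to arrange that $\tilde f\in\mathcal U(v,n)$.

Let $E\subset\{|x|\le R\}$. Decrease $\delta$ so that $\delta<1/n$ and so that, for some $\tau\in(0,R)$, all densities in $\mathcal Q$ within distance $2\delta$ of $f$ satisfy $q_p(v)\ge2\tau$ for $p\in I_n$. This is possible by Proposition 1(i). Put
$$m=\delta/2,\qquad\varepsilon=\frac{m\tau}{48R}.$$
We make three choices, in this order.

1. Take a unit vector $u\ne\pm v$ so close to $v$ that $R|u-v|\le\tau$, and that the $f$-masses of $H(x,u)$ and $H(x,v)$ differ by at most $\varepsilon$ for all $x\in E$.
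2. Let $F$ have semi-axis $3R$ along $u$, and semi-axes $M\ge3R$ orthogonal to $u$. Its support function satisfies $h_F(v)\ge M(1-\langle u,v\rangle^2)^{1/2}$. Take $M$ so large that $mdR/(2h_F(v))\le\varepsilon$.
3. Choose $c_1,c_2$ so that $c_1g_{E,F}$ has integral $\varepsilon$ and $c_2g_{F,2F}$ has integral $m$.

Then $\int g<\delta$ and $\int|\tilde f-f|<2\delta$.

Suppose that $\tilde f$ has $h_p(v)=q_p(v)$ for some $p\in I_n$. Then $v$ is optimal at a point $x\in\partial D_p$ with $\langle x,v\rangle\ge2\tau$. Points outside $E$ have depth less than $\delta<p$, so $x\in E$. Consequently $\langle x,v\rangle\le R$ and $\langle x,u\rangle\ge\tau$.

Let $U$ be uniform on a centred ellipsoid whose support function at $\varphi\in\mathbb S^{d-1}$ equals $\sigma$. Then $\langle\varphi,U\rangle$ has an even unimodal density on $[-\sigma,\sigma]$. That density is at most $d/(2\sigma)$, because the ellipsoid contains a double cone over its central section. Hence, for $t>0$,
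$$\tfrac12\min\{1,t/\sigma\}\le\Pr(0<\langle\varphi,U\rangle<t)\le\frac{dt}{2\sigma}.$$
Apply this to the ellipsoids between $F$ and $2F$. We obtain
$$\int_{H(x,u)}c_2g_{F,2F}\le\frac m2-\frac{m\tau}{12R}=\frac m2-4\varepsilon,\qquad\int_{H(x,v)}c_2g_{F,2F}\ge\frac m2-\varepsilon.$$
Each of $f$ and $c_1g_{E,F}$ changes the difference between the two masses by at most $\varepsilon$. Thus $H(x,u)$ has strictly smaller $\tilde f$-mass than $H(x,v)$, contradicting the optimality of $v$. $\square$

**Typical densities.** Continuous compactly supported densities are dense in $\mathcal Q$. To see this, use $f=\int_0^\infty\mathbf 1_{\{f>\beta\}}\,d\beta$ to approximate $f$ in $L^1$ by a finite sum $\sum c_i\mathbf 1_{K_i}$, with $c_i>0$ and nested symmetrical convex bodies $K_i$. After a slight shrinking, $(1+\eta)K_i\subset K_{i+1}$ for all small $\eta>0$. Replace $\mathbf 1_{K_i}$ by $\chi((\|x\|_{K_i}-1)/\eta)$, where $\|\cdot\|_{K_i}$ is the norm with unit ball $K_i$, and normalize.

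By Lemma 2, each open set $\mathcal O_k$ is therefore dense in $\mathcal Q$. By Baire's theorem, so is $\bigcap_k\mathcal O_k$.

**A smooth example.** Start from $f_0(x)=\chi(|x|^2)$ and the Euclidean unit ball $E_0$. Suppose that $f_{k-1}$ has been constructed and vanishes outside $E_{k-1}$. Apply Lemma 2 to its normalization, with $E=E_{k-1}$, and undo the normalization. This gives $f_k=f_{k-1}+g_k$, which vanishes outside $E_k=2F\supset4E_{k-1}$ and whose normalization lies in $\mathcal O_k$.

Since $\mathcal O_k$ is open, there is $\delta_k>0$ such that every non-negative even quasi-concave function within $L^1$ distance $\delta_k$ of $f_k$ also has its normalization in $\mathcal O_k$. At step $k$ we require
$$\int g_k\le2^{-k}\min\{1,\delta_1,\dots,\delta_{k-1}\}.$$

The function $g_k$ equals its maximum throughout $E_{k-1}\supset E_0$, so $\max g_k\le2^{-k}/\operatorname{vol}(E_0)$. Hence $f_k$ converges uniformly and in $L^1$ to a function $f_\infty$. On $E_k$, this function equals $f_k$ plus a positive constant. The sets $E_k$ exhaust $\mathbb R^d$, so $f_\infty$ is positive and $C^\infty$.

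The summands of $f_\infty$ vary on consecutive ellipsoidal shells that fill the space. By (3), for $0<\beta<f_\infty(0)$ the set $\{f_\infty\ge\beta\}$ is a centred ellipsoid with boundary $\{f_\infty=\beta\}$. The maximum is attained only at the origin. Thus $f_\infty$ is strictly quasi-concave. Finally, $\int|f_\infty-f_k|\le\delta_k$ for all $k\geq1$, so the normalization of $f_\infty$ lies in every $\mathcal O_k$. We have proved the following.

**Theorem 1.** *Let $d\ge2$.*

(i) *There is an even, positive, $C^\infty$, strictly quasi-concave density on $\mathbb R^d$, with concentric ellipsoidal contours, that satisfies (N).*

(ii) *The densities satisfying (N) contain a dense $G_\delta$ subset of $\mathcal Q$.*

## 4. NORM SYMMETRICAL DISTRIBUTIONS

The ellipsoids in Theorem 1 change their shape from one level to another. We now keep the shape fixed, and consider probability densities
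$$f(x)=\rho(\|x\|),\tag{4}$$
where $\|\cdot\|$ is a norm with unit ball $K$ and $\rho:(0,\infty)\to[0,\infty)$ is the radial function.

### 4.1. Non-increasing Radial Functions in the Plane

Let $d=2$. For a possibly degenerate segment $J=[a,b]\subset\partial K$ define
$$\lambda_J=\min_{z\in[a,-b]}\|z\|,\qquad\lambda(K)=\sup_{J\subset\partial K}\lambda_J\in[0,1].$$
We have $\lambda(K)=0$ exactly when the norm is strictly convex. For a regular hexagon $\lambda(K)=1/2$, and for a parallelogram $\lambda(K)=1$.

**Theorem 2.** *Let $P$ have a density (4) on $\mathbb R^2$ with $\rho$ non-increasing.*

(i) *For every $p\in(0,1/2)$ we have $q_p=h_p$. In particular, $q_p$ is a norm.*

(ii) *Condition (S) fails if and only if there are $r_1,r_2$ such that*
$$0<r_1<\lambda(K)\,r_2\qquad\text{and}\qquad\rho(r_1)=\rho(r_2)>0.\tag{5}$$

The geometric tool is the monotonicity lemma for normed planes; see Martini, Swanepoel and Weiß (2001, Section 3.5). We prove it with the equality case in the form we need. For a segment $J\subset\partial K$, let $C_J=\{tz:t\in\mathbb R,\ z\in J\}$ be the double cone over $J$.

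**Lemma 3.** *Let $e,e'\in\partial K$ and $e=\alpha x+\beta e'$, where $\alpha,\beta>0$ and $x,e'$ are linearly independent. Then $\|x+se\|\ge\|x+se'\|$ for $s>0$, and the reverse inequality holds for $s<0$. If equality holds for some $s\ne0$, there is a segment $J\subset\partial K$ containing $e$ and $e'$ such that $x+se$ and $x+se'$ lie in $C_J$.*

*Proof.* Let $s>0$, $z=x+se$ and $z'=x+se'$. With $\xi=\alpha/(1+\alpha s)$ and $\eta=\beta/(1+\alpha s)$ we have
$$e=\xi z+\eta e',\qquad z'=(1-s\xi)z+s(1-\eta)e',\qquad1-s\xi>0.$$
The first identity gives $|1-\eta|\le\xi\|z\|$. The second then gives $\|z'\|\le\|z\|$.

Equality forces $|1-\eta|=\xi\|z\|>0$. Put $\hat z=z/\|z\|$. If $\eta<1$, then $e=(1-\eta)\hat z+\eta e'$. So $J=[\hat z,e']$ lies in $\partial K$, and $z'$ is a positive combination of $\hat z$ and $e'$. If $\eta>1$, then $e'=\eta^{-1}e+(1-\eta^{-1})(-\hat z)$. So $J=[e,-\hat z]$ lies in $\partial K$, and $-z'$ is a positive combination of $-\hat z$ and $e'$.

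For $s<0$, apply the above to $(-e',-e,-s)$ in place of $(e,e',s)$. $\square$

Fix $x\ne0$. For $\theta\in(0,\pi)$, let $e(\theta)\in\partial K$ make the oriented angle $\theta$ with $x$. Let $H_\theta$ be the closed halfplane bounded by $x+\mathbb Re(\theta)$ that does not contain the origin. These halfplanes have mass less than $1/2$, while those containing the origin have mass at least $1/2$. All optimal halfplanes at $x$ are therefore among the $H_\theta$. Put
$$A(\theta)=\int_{\mathbb R}s\,\rho(\|x+se(\theta)\|)\,ds.\tag{6}$$
The integral converges absolutely: the line misses the origin, $\|x+se(\theta)\|\ge|s|-\|x\|$, and $\int_0^\infty r\rho(r)\,dr<\infty$.

**Lemma 4.** *If $A(\theta)=0$, then $H_\theta$ is optimal at $x$. If $H_{\theta_1}$ and $H_{\theta_2}$ are optimal and $\theta_1<\theta_2$, then $A=0$ on $(\theta_1,\theta_2)$, and for all $\theta',\theta''$ in this interval*
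$$\rho(\|x+se(\theta')\|)=\rho(\|x+se(\theta'')\|)\quad\text{for almost every }s.\tag{7}$$

*Proof.* Polar coordinates centred at $x$ show that $\theta\mapsto P(H_\theta)$ is absolutely continuous, with derivative $|e(\theta)|^2A(\theta)$ almost everywhere. By Lemma 3, the integrand in (6) is non-decreasing in $\theta$ for every $s$. Hence $A$ is non-decreasing, and each of its zeros is a global minimizer. Moreover, $A\ge0$ to the right of any minimizer and $A\le0$ to the left of it. So $A$ vanishes between two minimizers. There the integrands are ordered and have equal integrals, which gives (7). $\square$

*Proof of Theorem 2.* (i) Let $u\in\mathbb S^{1}$ and $\ell=\{y:\langle y,u\rangle=q_p(u)\}$. As above, $f$ has a finite integral and a finite first moment on $\ell$. The integral is positive, because there is mass beyond $\ell$. Let $x$ be the centroid of $f$ on $\ell$. Then $A$ vanishes at the angle of $\ell$, and $D(x)=p$ by Lemma 4. Hence $h_p(u)\ge\langle x,u\rangle=q_p(u)$.

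(ii) **Condition (5) implies that (S) fails.** Choose $J=[a,b]\subset\partial K$ and $r<\tilde r<r_2$ with $r_1<\lambda_Jr$. Put $x=r(a-b)/2$ and $e_0=(a+b)/2$, so that
$$x+se_0=\tfrac12(s+r)a+\tfrac12(s-r)b.$$
For $|s|\le r$ this point lies in $r[a,-b]$, and for $|s|\ge r$ it has norm $|s|$. Thus its norm belongs to $(r_1,r_2)$ for all $|s|\le\tilde r$. The points $x\pm\tilde re_0$ are interior to the cones over $\pm J$.

Both properties persist when $e_0$ is replaced by a nearby $e\in J$. For $|s|\ge\tilde r$, the point $x+se$ then lies in $C_J$ and has norm $|s|$. Since $\rho$ is constant on $[r_1,r_2]$, the function $s\mapsto\rho(\|x+se\|)$ is even. So $A$ vanishes on an interval, and there are infinitely many optimal halfplanes at $x$. As $x\neq0$ and $f$ is positive near $x$, we have $0<D(x)<1/2$. By Proposition 1(ii), (S) fails.

**Failure of (S) implies (5).** Let $x$ be a non-smooth point of depth $p\in(0,1/2)$. By Proposition 1(ii) and Lemma 4, there is an open interval $\Theta$ on which $A=0$ and (7) holds.

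If the arc $e(\Theta)$ contains no non-degenerate segment, put $C=\emptyset$. Otherwise shrink $\Theta$ so that $e(\Theta)$ lies in the relative interior of a maximal segment $J=[a,b]$ of $\partial K$ and avoids its midpoint, and put $C=C_J$. Fix $\theta\in\Theta$ and write
$$e=e(\theta),\qquad\ell=x+\mathbb Re,\qquad m=\min_{z\in\ell}\|z\|>0.$$
All points of $H_\theta$ have norm at least $m$, and $P(H_\theta)=p>0$. Therefore
$$\rho\text{ does not vanish identically on }(m,\infty).\tag{8}$$

*Step 1: local constancy.* We claim that
$$\rho\text{ is constant near }\|z\|\text{ for every }z\in\ell\setminus C,\ z\ne x.\tag{9}$$
Write $z=x+s_0e$ with $s_0\ne0$, and take $\theta'<\theta<\theta''$ in $\Theta$. By Lemma 3 and its equality case, $\|z\|$ lies strictly between $\|x+se(\theta')\|$ and $\|x+se(\theta'')\|$ for $s=s_0$. The same holds for all $s$ near $s_0$. Choosing such an $s$ for which (7) holds proves (9), since $\rho$ is monotone.

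Every number greater than $m$ is the norm of two points of $\ell$. If $C$ were empty, (9) would make $\rho$ constant on $(m,\infty)$. By integrability the constant would be zero, contrary to (8). So $C=C_J$.

*Step 2: coordinates on $\ell$.* The direction $e$ is interior to the cone over $J$, and $0\notin\ell$. Hence $\ell\setminus C$ is an open segment with endpoints $ra$ and $-r'b$, where $r,r'>0$, after interchanging $a$ and $b$ if necessary. We have $r\ne r'$ because $e\ne(a+b)/2$. Reflecting $x$ and $\ell$ in the origin and interchanging $a$ and $b$ once more if necessary, we may assume $r<r'$.

Let $L$ be the linear functional equal to one on $J$. Parametrize $\ell$ by $y=L(z)$, let $N(y)$ be the norm of the corresponding point, and put $c=L(x)$. The function $N$ is convex, $N(y)=|y|$ outside $(-r',r)$, and $N<r'$ on $(-r',r)$.

The minimum $\lambda_J$ is attained at a relatively interior point $w$ of $[a,-b]$. The ray through $w$ meets $\ell$ at $\kappa w$ with $r<\kappa<r'$. Therefore
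$$m<\lambda_Jr'.$$
If $\rho$ is constant on $(m,r')$, the constant is positive by (8). Then (5) holds with $r_1$ near $m$ and $r_2$ near $r'$.

*Step 3: the remaining case.* Suppose that $\rho$ is not locally constant at some $r_*\in(m,r')$. The equation $N(y)=r_*$ has exactly two solutions $y_-<y_+$, and $y_-\in(-r',r)$. By (9), $y_-=c$. By (9) again, $y_+\notin(-r',r)$, so $y_+=r_*\ge r$. In particular $r_*=\|x\|$ is the only such number, and $\rho$ equals a constant $\rho_0$ on $(r_*,r')$.

Let $k_0(y)=\rho_0$ for $|y|\le r_*$, and $k_0(y)=\rho(|y|)$ otherwise. Then $k_1=\rho\circ N-k_0$ is non-negative and vanishes outside $[c,r_*]$. Since $k_0$ is even, the equation $A(\theta)=0$ reads
$$c\int_{\mathbb R}k_0(y)\,dy=\int_c^{r_*}(y-c)k_1(y)\,dy\ge0.$$
If $\rho_0=0$, then $k_0=0$, and so $k_1=0$ almost everywhere. This contradicts (8). Thus $\rho_0>0$ and $c\ge0$, whence $N(0)\ge r_*$.

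It remains to show that $r_*<\lambda_Jr'$, for then (5) holds with $r_1,r_2\in(r_*,r')$ near the two endpoints. This is clear if $\lambda_J=1$. Let $\lambda_J<1$. The midpoint $(a-b)/2$ is a convex combination of $w$ and one of $a,-b$, with weight greater than $1/2$ on $w$. Hence $\|a-b\|<1+\lambda_J$. The point of $\ell$ with $y=0$ is $rr'(a-b)/(r+r')$, so
$$r\le r_*\le N(0)<(1+\lambda_J)\frac{rr'}{r+r'}.$$
Comparing the outer terms gives $r<\lambda_Jr'$. The last term increases with $r$ and equals $\lambda_Jr'$ at $r=\lambda_Jr'$. Therefore $r_*<\lambda_Jr'$. $\square$

**Corollary 1.** *A bivariate density (4) with non-increasing $\rho$ satisfies (S) if the norm is strictly convex, or if $\rho$ is strictly decreasing on $\{\rho>0\}$. For the $L^\gamma$ norm and non-increasing $\rho$, (S) always holds when $1<\gamma<\infty$. When $\gamma\in\{1,\infty\}$, it holds if and only if $\rho$ is strictly decreasing on $\{\rho>0\}$.*

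Thus neither the plateau nor the flat contour pieces can be removed from the example in Gijbels and Nagy (2016, Section 5.1) within this class.

### 4.2. Non-monotone Radial Functions in the Plane

Let $\|\cdot\|$ be any norm on $\mathbb R^2$ that is not induced by an inner product. We construct a radial function for which (2) holds.

In the polar coordinates $y=rz$, $z\in\partial K$, Lebesgue measure is $r\,dr\,d\nu(z)$. The finite even measure $\nu$ has a density with respect to arc length that is bounded away from zero. Let $\Sigma=\int zz^\top d\nu(z)$, a positive definite matrix.

Since $\partial K$ is not an ellipse, the Lipschitz function $\langle z,\Sigma^{-1}z\rangle$ is not constant along it. So there is a smooth point $z_0\in\partial K$ at which its tangential derivative is non-zero. Let $u$ be the normal at $z_0$ with $\langle u,z_0\rangle=1$. Then $z_0$ and $\Sigma u$ are linearly independent, and we can choose $v$ with
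$$\langle v,z_0\rangle=1,\qquad\langle v,\Sigma u\rangle<0.$$
For $s\ge0$ put $u_s=u+sv$, and define
$$B(s)=\nu\{z:\langle u_s,z\rangle>1\},\qquad Q(s)=\int_{\langle u_s,y\rangle\ge1}\|y\|^{-4}dy=\tfrac14\langle u_s,\Sigma u_s\rangle.$$
The last equality follows by integrating in $r$ and using that $\nu$ is even. In particular, $Q$ is a polynomial with $Q'(0)<0$.

Fix $M>0$. By smoothness at $z_0$, we have $\langle u_s,z\rangle=1+s+o(s)$ as $s\downarrow0$, uniformly over $z\in\partial K$ within arc distance $Ms$ of $z_0$. As $M$ is arbitrary, $B(s)/s\to\infty$. We can therefore choose, in this order, $s_1>0$, $\omega>0$ and $s_0\in(0,s_1)$ with
$$Q(s_1)+\omega\,\nu(\partial K)\le Q(0)<Q(s_0)+\omega B(s_0).\tag{10}$$

Take $\delta>0$ so small that $\delta K$ misses the halfplanes $\{\langle u_s,\cdot\rangle\ge1\}$ for $s\in\{0,s_0,s_1\}$. Let $\psi_0$ be a positive $C^\infty$ function that is constant near zero and equals $r^{-4}$ for $r\ge\delta$. For $\varepsilon\in(0,1)$, let $\psi_\varepsilon\ge0$ be $C^\infty$ and supported in $(1-\varepsilon,1)$, with $\int r\psi_\varepsilon(r)\,dr=1$.

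Under the function $(\psi_0+\omega\psi_\varepsilon)(\|y\|)$, the halfplane $\{\langle u_s,\cdot\rangle\ge1\}$ has mass $Q(0)$ for $s=0$, and at most $Q(0)$ for $s=s_1$. For $s=s_0$ its mass is at least
$$Q(s_0)+\omega\,\nu\{z:\langle u_{s_0},z\rangle\ge1/(1-\varepsilon)\},$$
which exceeds $Q(0)$ for small $\varepsilon$, by (10). After normalization, (2) holds.

Conversely, if the norm comes from an inner product, a linear map makes (4) spherically symmetrical, and the depth contours are ellipses. We arrive at the following extension of Gijbels and Nagy (2016, Proposition 3).

**Theorem 3.** *A norm on $\mathbb R^2$ is induced by an inner product if and only if every positive density of the form (4) satisfies (S). For any other norm, (S) fails for some positive $C^\infty$ radial function that is constant near zero.*

### 4.3. Higher Dimensions

We now show that Theorem 2(i) and the first assertion of Corollary 1 are particular to the plane. Let $d\ge3$, and consider the linear forms
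$$L_1=\frac{x_1}2,\quad L_2=\frac{7x_2-x_1}6,\quad L_3=\frac{x_1+x_2+x_3}6,\quad L_4=\frac{x_1+x_2-x_3}6,$$
together with $L_{j+1}=x_j$ for $4\le j\le d$. They have no common non-zero root, so $K=\{\max_j|L_j|\le1\}$ is a symmetrical polytope. We begin with the density
$$f_*\propto284\cdot\mathbf 1_K+5\cdot2^{3-d}\,\mathbf 1_{2K}.$$
Write $(y,t)=(x_1,x_2)$. The marginal density of $(y,t)$ is proportional to $284g_1+5g_2$, where
$$g_R(y,t)=(6R-|y+t|)\,\mathbf 1\{|y|\le2R,\ |7t-y|\le6R\}.$$
For small $|\alpha|$ put $u_\alpha=(-\alpha,1,0,\dots,0)^\top/(1-\alpha)$. Then $u_0\in[u_{-\alpha},u_\alpha]$, and $\langle u_\alpha,x\rangle\ge1$ means $t\ge1+\alpha(y-1)$. The integrals of $g_1$ and $g_2$ over this halfplane are
$$V_1(\alpha)=\int_1^2\int_{1+\alpha(y-1)}^{(y+6)/7}(6-y-t)\,dt\,dy,\qquad V_2(\alpha)=\int_{-4}^4\int_{1+\alpha(y-1)}^{(y+12)/7}(12-|y+t|)\,dt\,dy.$$
Differentiation under the integral sign gives
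$$V_1'(0)=-\int_1^2(y-1)(5-y)\,dy=-\frac53,\qquad V_1''(0)=\int_1^2(y-1)^2dy=\frac13,$$
$$V_2'(0)=-\int_{-4}^4(y-1)(12-|y+1|)\,dy=\frac{284}3,\qquad V_2''(0)=\int_{-4}^4(y-1)^2\operatorname{sign}(y+1)\,dy=-\frac{82}3.$$
At zero, $284V_1+5V_2$ thus has first derivative $0$ and second derivative $-42$. Hence $f_*$ satisfies (2) with $(u,u',u'')=(u_0,u_{-\alpha},u_\alpha)$ for a small $\alpha>0$.

To smooth this example, put $\mathfrak C_n=\sum_jL_j^{2n}$ and
$$f_n\propto284\exp(-\mathfrak C_n)+5\cdot2^{3-d}\exp(-4^{-n}\mathfrak C_n).$$
The function $\mathfrak C_n^{1/(2n)}$ is a strictly convex norm, being the $L^{2n}$ norm composed with an injective linear map. The density $f_n$ is real analytic, and it is a strictly decreasing function of this norm.

As $n\to\infty$, $\exp(-\mathfrak C_n)\to\mathbf 1_K$ almost everywhere, with the integrable majorant $\exp(1-\max_jL_j^2)$. Since $4^{-n}\mathfrak C_n(x)=\mathfrak C_n(x/2)$, it follows that $f_n\to f_*$ in $L^1$. The strict inequality (2) therefore holds for $f_n$ when $n$ is large. This proves our last result.

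**Theorem 4.** *For every $d\ge3$ there is a positive real analytic density (4) on $\mathbb R^d$, with a strictly convex norm and a strictly decreasing radial function, for which (S) fails. For all $p$ in a non-empty open interval, its depth $p$-contour is non-smooth and $q_p$ is not sublinear.*

## 5. CONCLUSION

Central symmetry, smoothness and strict quasi-concavity together do not guarantee even one smooth open piece of a depth contour. In the plane the situation is different once the density contours are dilates of one symmetrical convex curve. For a non-increasing radial function, the only obstruction to (S) is then the plateau condition (5). The characterization theorem of Kong and Zuo (2010) thus applies to all bivariate $L^\gamma$ symmetrical distributions with $1<\gamma<\infty$ and a non-increasing radial function, however heavy their tails. Theorems 3 and 4 show that neither the monotonicity nor the restriction to the plane can be dropped for general norms.

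Two questions are not settled here. The proof of Theorem 1 places mass far from the origin, and we do not know which tail conditions are compatible with (N) for smooth symmetrical quasi-concave densities. Also, the norms in Theorem 4 are restrictions of $L^{2n}$ norms to a hyperplane of $\mathbb R^{d+1}$. We do not know whether Corollary 1 extends to the $L^\gamma$ norms of $\mathbb R^d$ themselves when $d\ge3$.

## REFERENCES

- Bobkov, S. G. (2010). Convex bodies and norms associated to convex measures. *Probab. Theory Related Fields*, 147:303–332.
- Brunel, V.-E. (2019). Concentration of the empirical level sets of Tukey's halfspace depth. *Probab. Theory Related Fields*, 173:1165–1196. arXiv:1605.09456.
- Gijbels, I. and Nagy, S. (2016). On smoothness of Tukey depth contours. *Statistics*, 50:1075–1085.
- Kong, L. and Zuo, Y. (2010). Smooth depth contours characterize the underlying distribution. *J. Multivariate Anal.*, 101:2222–2226.
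- Martini, H., Swanepoel, K. J., and Weiß, G. (2001). The geometry of Minkowski spaces — a survey. Part I. *Expo. Math.*, 19:97–142.
- Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli*, 10:397–419.
- Massé, J.-C. and Theodorescu, R. (1994). Halfplane trimming for bivariate distributions. *J. Multivariate Anal.*, 48:188–202.
- Meyer, M. and Reisner, S. (1991). A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geom. Dedicata*, 37:327–337.
- Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers*, 62:1135–1139.
- Nagy, S., Schütt, C., and Werner, E. M. (2019). Halfspace depth and floating body. *Stat. Surv.*, 13:52–118.
- Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)*, Vol. 2, 523–531.
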